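# WEIGHTED PROJECTION METHODS FOR LINEAR OPTIMIZATION WITH MANY VARIABLES

Claude

*Autonomous unpublished manuscript*

Kosmol's method replaces an LP-problem with $m$ equations and $n$ nonnegative variables by fixed point equations for smoothed successive projections. We give each coordinate its own smoothing width and update the widths by leverage scores. For normalized data of full row rank, and in exact arithmetic, a fixed point for the accuracy parameter $t$ is then reached from an explicit start in $O(\sqrt m\,\log^2(2n/m)\log(n/t))$ full Newton steps of cost $O(nm^2)$ each. If the problem is solvable, these fixed points converge at the rate $O(t)$ to its solution of least norm. The restriction set may be unbounded and may lack interior points. The same step count holds for normalized, solvable, monotone linear complementarity problems whose matrix has rank $m$.

## §1. INTRODUCTION

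Let $A$ be an $m\times n$ matrix with rows $a_1,\dots,a_m$. We study the problem

$$\min\{\langle c,x\rangle \mid Ax=b,\ x\ge 0\},\tag{1}$$

with restriction set $S$ and solution set $S^*$. We assume that $A$ has rank $m$ and, after scaling, that $\|a_i\|=1$, $\|b\|\le1$, $\|c\|\le 1$. Put $L=1+\log(n/m)$.

Kosmol [1] composes the projections onto the hyperplanes of (1) with a smoothed projection onto the positive cone, and perturbs the result by a small multiple of $c$. For nonempty bounded $S$ he shows that the fixed points exist, stay bounded and accumulate only at solutions. He computes them by Newton's method, without a bound on the number of steps, and reports good performance when $n$ is much larger than $m$.

We remove the boundedness assumption, obtain convergence of the whole family with a rate, and prove that $O(\sqrt m\,L^2)$ Newton steps per digit of accuracy suffice. The closest earlier bounds known to us, also per digit, are the following.

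- For smoothing Newton methods, Dai, Diao, Liu and Zhang [2] obtain $O(\sqrt n)$ steps for (1), as a case of their theorem on symmetric cones. They assume primal and dual interior points. Our bound is always $O(\sqrt n)$, and for fixed $m$ it grows only like $\log^2 n$.
- Among interior point methods, Lee and Sidford [3] obtain $\sqrt m$ times a power of $\log n$. Their barrier has parameter $O(m\log^5 n)$, which gives $O(\sqrt m\log^{5/2}n)$ steps, each requiring accurate Lewis weights. We lower the exponent to $2$ and evaluate leverage scores only once per step. The universal barrier has parameter $m$ [4], but evaluating it requires volumes of polytopes.
- For monotone complementarity problems the standard bound is $O(\sqrt n)$ [5]. Theorem 2.7 replaces $n$ by the rank, up to the factor $L^2$, without assuming symmetry.

Several ingredients are borrowed. The smoothing function is that of Chen, Harker, Kanzow and Smale, see [6], and its connection with interior point steps goes back to Xu and Burke [7]. Weighted paths and mixed norms come from [3]. Our target weights are modelled on [8], and the initial weight iteration on [9]. For the selection of the least norm solution by regularization see [10, 11].

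The new part is the one-step estimate of Theorem 2.6. There the decrease of a weighted Euclidean norm pays for the growth of the maximum norm, using only monotonicity. We count operations on real numbers, including powers and logarithms. We make no claim about bit complexity, and we do not improve the total running times of methods with fast data structures such as [8].

## §2. THE WEIGHTED PROJECTION METHOD

Products, quotients and functions of vectors are taken componentwise, and scalars are identified with constant vectors. Let $P=P_m\circ\dots\circ P_1$, where $P_i(x)=x+(b_i-\langle a_i,x\rangle)a_i$. For $\delta,\omega>0$ let

$$\varphi(u;\delta,\omega)=\frac{u+\sqrt{u^2+4(1+\delta)\omega}}{2(1+\delta)}$$

be the positive root $z$ of $(1+\delta)z-\omega/z=u$. Then $0<\varphi'<1/(1+\delta)$ and $|\varphi-u_+|\le\delta|u|+\sqrt\omega$. We consider the equation

$$x=\varphi(Px;\delta,\omega)-\alpha c,\qquad \omega\in\mathbb R^n_{>0}.\tag{2}$$

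This is the equation of [1] with one width per coordinate, and with the sign of $\alpha c$ that minimization requires.

Let $W$ be the inverse of the lower triangular part of $AA^\top$, diagonal included. The step lengths of the sweep $P$ form the vector $\eta=W(b-Ax)$, and $Px=x+A^\top\eta$. Put $M=A^\top WA$. Since $I-M$ is a product of orthogonal projections,

$$M=A^\top B\ \text{ for an } m\times n \text{ matrix } B,\qquad \langle Mz,z\rangle\ge0\ \text{ for all } z,\qquad \|M\|\le2.\tag{3}$$

With $z=x+\alpha c$ and $q=-P(-\alpha c)$, equation (2) becomes

$$z=\varphi(z-Mz-q;\delta,\omega).\tag{4}$$

Newton's method is unaffected by this translation. Writing $s=\delta z+Mz+q$, we see that (4) holds exactly when $z>0$ and $zs=\omega$. We call $(z,\delta)$ *positive* if $z>0$ and $s>0$. This concerns the regularized equation and puts no condition on $S$.

For $h\in\mathbb R^n_{>0}$ let $\Pi(h)$ be the orthogonal projection onto the range of $\operatorname{Diag}(h)^{1/2}A^\top$. Its diagonal $\ell(h)$ is the vector of *leverage scores*. They lie in $[0,1]$, have sum $m$, and do not change when $h$ is multiplied by a scalar. Put $\theta=1/(6L)$. To a positive pair we attach

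$$\mu=\frac{\langle z,s\rangle}{2m},\quad w=\frac{zs}{\mu},\quad h=\frac{z\,(zs)^{-\theta}}{s+\delta z},\quad \tau=\ell(h)+\frac mn,\quad e=1-\frac w\tau.$$

Both $w$ and $\tau$ have sum $2m$.

**Method 2.1.** Let $\delta_*\in(0,1]$ be given. Put $\kappa=c_0\theta^2/\sqrt m$, where $c_0>0$ is a sufficiently small absolute constant.

*Start.* Beginning with $y=1$, repeat

$$y\leftarrow\Psi(y):=\big[y^\theta\big(\ell(y^{-\theta})+m/n\big)\big]^{1/(1+\theta)}$$

until $\|\log(y/(\ell(y^{-\theta})+m/n))\|_\infty\le\kappa/100$. Then put

$$\delta=\delta_0:=n(500/\kappa)^2,\qquad \bar\mu=\mu_0:=\frac{1+\|q\|^2}{m\delta_*},\qquad z=(\mu_0y/\delta_0)^{1/2}.$$

*Step.* Compute $w$ and $\tau$ at $(z,\delta)$. If $\delta>\delta_*$, put $\delta^+=\max\{\delta_*,(1-\kappa)\delta\}$ and keep $\bar\mu$. Otherwise put $\delta^+=\delta$ and multiply $\bar\mu$ by $1-\kappa$. Take one full Newton step from $z$ for (4), with the parameters

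$$\delta^+\qquad\text{and}\qquad\omega=\bar\mu\,(w+\tau)/2 .$$

Call the result $z^+$, and continue with $(z^+,\delta^+)$.

*Stop* when $\delta=\delta_*$ and $2m\bar\mu\le\delta_*^2$.

If $S^*\ne\emptyset$, let $v^*$ be the optimal value. By Hoffman's theorem [12], the distance from a nonempty polyhedron is at most a constant times the violation of its defining inequalities. Hence there is $H\geq 0$ such that, for all $z\ge0$,

$$\operatorname{dist}(z,S)\le H\|Az-b\|_\infty,\qquad \operatorname{dist}(z,S^*)\le H\big(\|Az-b\|_\infty+(\langle c,z\rangle-v^*)_+\big).\tag{5}$$

The method does not use $H$.

**Theorem 2.2.** *Let the data of* (1) *be normalized as in §1. For $0<t\le1/2$ put $\alpha=t^3$ and $\delta_*=t^4$. Method 2.1 stops after*

$$O\big(\sqrt m\,L^2\log(n/t)\big)$$

*Newton steps of $O(nm^2)$ operations each, with absolute constants. Its output $z(t)$ is positive, and $x(t)=z(t)-\alpha c$ solves* (2) *exactly for $\delta=t^4$ and some $\omega$ with $\sum_j\omega_j\le t^8$. Moreover:*

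(a) *For every $y\in S$,*
$$\|Az(t)-b\|_\infty\le2\sqrt m\,(1+\|y\|)\,t,\qquad \langle c,z(t)-y\rangle\le\tfrac14(1+\|y\|^2)\,t.$$

(b) *If $S^*\ne\emptyset$ and $x^*$ is its element of least norm, then*
$$\|z(t)-x^*\|\le2\sqrt m\,(1+H)\,t\qquad\text{whenever } tH\|x^*\|\le1.$$
*As $t\to0$, the vectors $\lambda(t)=W(b-Ax(t))/\alpha$ stay bounded and accumulate only at solutions of the dual problem.*

(c) *If $S=\emptyset$, then $\|Az(t)-b\|_\infty$ is bounded away from zero. If $S\neq\emptyset$ and $S^*=\emptyset$, then $\langle c,z(t)\rangle\to-\infty$ as $t\to0$.*

The final smoothing error is $o(\alpha)$ on compact sets, as required in [1]. We deduce Theorem 2.2 from the following statement, whose proof comes afterwards.

**Theorem 2.3.** *Let $A$ be any $m\times n$ matrix of rank $m$, let $M$ satisfy* (3), *and let $q\in\mathbb R^n$. Method 2.1 is well defined and stops after*

$$O\big(\sqrt m\,L^2\log(2n(1+\|q\|)/\delta_*)\big)$$

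*steps, at a positive pair $(z,\delta_*)$ with $\langle z,s\rangle\le\delta_*^2$. Given $A$ and $B$, each step costs $O(nm^2)$ operations, and the start costs $O(nm^2\log 2n)$.*

**Proof of Theorem 2.2 :** We have $\|q\|\le\alpha+\|b\|_1\le1+\sqrt m$. So Theorem 2.3 gives the count, and (2) holds with $\omega=zs$.

Write $x=x(t)$, $z=z(t)$, $\delta=t^4$, $\eta=\alpha\lambda(t)$ and $\rho=\|Az-b\|_\infty$. Then

$$s=\delta z+\alpha c+(x-Px)=\delta z+\alpha c-A^\top\eta.\tag{6}$$

The sweep from $x$ meets every hyperplane and has length $\|\eta\|_1$. Hence $\rho\le\sqrt m\|\eta\|+\alpha$.

Let $y\in S$. Pythagoras' theorem gives $\|x-y\|^2-\|Px-y\|^2=\|\eta\|^2$, so

$$\langle x-Px,z-y\rangle=\tfrac12\|x-Px\|^2+\tfrac12\|\eta\|^2+\alpha\langle x-Px,c\rangle\ge\tfrac12\|\eta\|^2-\tfrac12\alpha^2.$$

Also $\langle s,z-y\rangle\le\langle s,z\rangle\le\alpha^2/2$. Multiplying (6) by $(z-y)/\alpha$, we get

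$$\frac{\|\eta\|^2}{2\alpha}+\langle c,z-y\rangle+t\langle z,z-y\rangle\le\alpha.\tag{7}$$

(a) Put $R=\|y\|$. Then $\langle z,z-y\rangle\ge\|z-y\|^2-R\|z-y\|\ge-R^2/4$, which gives the bound on the objective. Further,

$$\frac{\|\eta\|^2}{2\alpha}\le\alpha+(1+tR)\|z-y\|-t\|z-y\|^2\le\alpha+\frac{(1+tR)^2}{4t}.$$

Thus $\|\eta\|\le(1+R)t$, and the bound on $\rho$ follows.

(b) Take $y=x^*$ and put $f=\langle c,z\rangle-v^*$. Since $x^*$ is the projection of $0$ onto $S^*$, we have $\langle x^*,z-x^*\rangle\ge-\|x^*\|\operatorname{dist}(z,S^*)$. By (5), $f_+-f\le H\rho$. So for $tH\|x^*\|\le1$, (5) and (7) give

$$\frac{\|\eta\|^2}{2\alpha}+t\|z-x^*\|^2\le\alpha+\rho+f_+-f\le\alpha+(1+H)(\sqrt m\|\eta\|+\alpha).$$

Using $(1+H)\sqrt m\|\eta\|\le\|\eta\|^2/(4\alpha)+m(1+H)^2\alpha$, we obtain

$$\frac{\|\eta\|^2}{4\alpha}+t\|z-x^*\|^2\le4m(1+H)^2\alpha .$$

This proves the rate and bounds $\lambda(t)$. By (6), $c-A^\top\lambda(t)=s/\alpha-tz$, and $\langle z,s\rangle/\alpha\to0$. Every accumulation point $\lambda$ therefore satisfies $c-A^\top\lambda\ge0$ and $\langle c-A^\top\lambda,x^*\rangle=0$, so it is dual optimal.

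(c) The first claim holds because the cone $A\mathbb R^n_{\ge0}$ is closed. In the second case (1) is unbounded below, and (a) applies to every $y\in S$. ∎

We turn to Theorem 2.3. For $\sigma\in\mathbb R^n_{>0}$ write $\langle y,y'\rangle_\sigma=\sum_j\sigma_jy_jy_j'$, with norm $\|\cdot\|_\sigma$. For the current vector $\tau$ define

$$\|y\|_\diamond^2=\theta^{-1}\|y\|_\tau^2+10^{-3}\|y\|_\infty^2.$$

This norm is monotone in $|y|$, and

$$\|y\|_\infty\le32\|y\|_\diamond,\quad \|y\|_\tau^2\le\theta\|y\|_\diamond^2,\quad \|yy'\|_\diamond\le\|y\|_\infty\|y'\|_\diamond,\quad \|1\|_\diamond^2\le3m/\theta.\tag{8}$$

From now on $C$ denotes absolute constants, which may change from line to line. The first lemma describes how leverage scores respond to a change of $h$. The derivative formula in it is standard, see [3].

**Lemma 2.4.** *Let $h>0$, $\Pi=\Pi(h)$, $\ell=\ell(h)$, $\tau=\ell+m/n$ and $G=(\Pi_{jl}^2)$. Put*

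$$\Lambda p=(\ell p-Gp)/\tau,\qquad \Delta(p)=\langle p,p-\Lambda p\rangle_\tau.$$

*Then for all $p,v\in\mathbb R^n$:*

(i) $\langle\Lambda p,1\rangle_\tau=0$, $\ \|\Lambda p\|_\diamond\le2\|p\|_\diamond$ *and* $\|Gp/\tau\|_\infty^2\le\Delta(p)$.

(ii) $\|v+\Lambda p\|_\tau^2\le\frac32\|v\|_\tau^2+\frac32\|p\|_\tau^2+\langle v,p\rangle_\tau-\Delta(p)$.

(iii) $\ell(h\exp p)\le\exp(2\|p\|_\infty)\,\ell$. *If $\|p\|_\infty\le1$, then*
$$\big\|(\ell(h\exp p)-\ell)/\tau-\Lambda p\big\|_\diamond\le C\|p\|_\infty\|p\|_\diamond .$$

**Proof :** The matrix $G$ is symmetric and positive semidefinite, with nonnegative entries and row sums $\ell$. Hence $\operatorname{Diag}(\ell)-G$ is positive semidefinite and annihilates $1$. Thus $\Lambda$ is self-adjoint for $\langle\cdot,\cdot\rangle_\tau$, with $0\preceq\Lambda\preceq I$ and $\Lambda1=0$. Also $\|\Lambda p\|_\infty\le2\|p\|_\infty$.

Let $D=\operatorname{Diag}(p)$ and let $\Pi_j$ be the $j$-th column of $\Pi$. Then $(Gp)_j=\Pi_j^\top(\Pi D\Pi)\Pi_j$ and $\|\Pi_j\|^2=\ell_j$. The squared Frobenius norm of $\Pi D\Pi$ is $p^\top Gp\le\Delta(p)$. This proves (i).

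For (ii) put $N=I-\Lambda$, so that $\|Np\|_\tau^2\le\Delta(p)$. Then

$$\begin{aligned}\|v+\Lambda p\|_\tau^2&=\|v+p\|_\tau^2-4\Delta(p)-2\langle v-p,Np\rangle_\tau+\|Np\|_\tau^2\\&\le\|v+p\|_\tau^2+\tfrac12\|v-p\|_\tau^2-\Delta(p).\end{aligned}$$

For (iii), differentiate along $h\exp(rp)$, $0\le r\le1$, with $\Pi,\ell,G$ now depending on $r$ and $\tau$ fixed. We get $\dot\Pi=\frac12(D\Pi+\Pi D)-\Pi D\Pi$, and hence

$$\dot\ell=\ell p-Gp,\qquad \ddot\ell=\ell p^2-2p\,(Gp)-G(p^2)+2\operatorname{diag}(\Pi D\Pi D\Pi).$$

The first formula gives $|\dot\ell|\le2\|p\|_\infty\ell$, which proves the first claim. Next,

$$0\le\operatorname{diag}(\Pi D\Pi D\Pi)\le G(p^2),\qquad 2|p\,(Gp)|\le\ell p^2+G(p^2).$$

So $|\ddot\ell|\le2(\ell p^2+G(p^2))$. For $\|p\|_\infty\le1$ the row sums of $G$ stay below $C\tau$. The map $y\mapsto Gy/\tau$ is therefore bounded by $C$ in $\|\cdot\|_\infty$ and, by the Cauchy–Schwarz inequality, in $\|\cdot\|_\tau$. Taylor's formula completes the proof. ∎

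The second lemma is the scalar inequality through which monotonicity enters.

**Lemma 2.5.** *Let $0<\beta\le1$, $0<\theta\le1/6$ and $v,\xi,\chi\in\mathbb R$. Put*

$$X=\beta v+(1-\beta)\chi-\xi,\qquad p=\big(\beta(2\beta-1)-\theta\big)v-2\beta\xi+(1-\beta)(1+2\beta)\chi.\tag{9}$$

*Then*

$$\tfrac32v^2+\tfrac32p^2+vp+(8-6\theta)\frac{X\xi}{\beta}\le(4-3\theta)v^2-\frac{\xi^2}{8\beta}+\frac{C\chi^2}{\beta}.$$

**Proof :** First let $\chi=0$. Put $g=p+\theta v=\beta((2\beta-1)v-2\xi)$ and $J=X\xi/\beta=v\xi-\xi^2/\beta$. Expanding,

$$g^2+4J\le(g/\beta)^2+4J=v^2-\frac{4(1-\beta)}{\beta}(\beta v-\xi)^2\le v^2.$$

Using $2v\xi\le\frac23v^2+\frac32\xi^2$, we also have

$$vg+2J=v^2-(1-\beta)(1+2\beta)v^2+2(1-\beta)v\xi-\frac{2\xi^2}\beta\le v^2-\frac{1-\beta}3v^2-\frac{\xi^2}{2\beta}.$$

The left side of the asserted inequality equals

$$\big(\tfrac32-\theta+\tfrac32\theta^2\big)v^2+\tfrac32(g^2+4J)+(1-3\theta)(vg+2J).$$

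It is therefore at most $(4-3\theta)v^2-\frac16(1-\beta)v^2-\xi^2/(4\beta)$.

A nonzero $\chi$ changes the left side by at most

$$C(1-\beta)|\chi|\big(|v|+|\xi|/\beta+|\chi|\big)\le\tfrac16(1-\beta)v^2+\frac{\xi^2}{8\beta}+\frac{C\chi^2}\beta .$$

Adding the two bounds proves the lemma. ∎

The next theorem shows that a single Newton step keeps $w$ close to $\tau$.

**Theorem 2.6.** *Assume* (3). *There is an absolute constant $c_2\in(0,1]$ such that the following holds whenever $c_1>0$ is below a suitable absolute constant. Put $\varepsilon=c_1\theta$ and $\kappa=c_2\theta\varepsilon/\sqrt m$. Let $(z,\delta)$ be positive with $\|e\|_\diamond\le\varepsilon$. Let*

$$\bar\mu=(1+k)\mu,\quad |k|\le2\kappa,\qquad \delta^+=(1-k')\delta,\quad 0\le k'\le\kappa,$$

*and suppose that $k'=0$ or $\delta\|z\|^2\le6m\mu$. Then the Newton step for* (4) *with parameters $\delta^+$ and $\omega=\bar\mu(w+\tau)/2$ exists and gives a positive pair $(z^+,\delta^+)$. This pair satisfies $(1-\kappa/2)\bar\mu\le\mu^+\le\bar\mu$, and $\|e^+\|_\diamond\le\varepsilon$ in the norm formed with $\tau^+$.*

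**Proof :** The constants $C$ below do not depend on $c_1$ or $c_2$. We write $y=\mathcal O(\varepsilon^i)$ for $\|y\|_\diamond\le C\varepsilon^i$, with the norm formed with the old $\tau$. By (8), the constant vector $\kappa$ is $\mathcal O(\varepsilon)$, and a product of two terms $\mathcal O(\varepsilon)$ is $\mathcal O(\varepsilon^2)$. For small $c_1$, first order expansions of $\log(1+y)$ and $1/(1+y)$ with $y=\mathcal O(\varepsilon)$ thus have remainder $\mathcal O(\varepsilon^2)$. We may assume $\|e\|_\infty\le1/2$.

*1. The Newton equation.* Since $w=\tau(1-e)$,

$$\frac\omega{zs}=(1+k)\frac{1-e/2}{1-e}=1+k+\frac e2+\mathcal O(\varepsilon^2).$$

Put $u=z-Mz-q$, $z'=\varphi(u;\delta^+,\omega)$ and $s'=\omega/z'$. Then

$$(1+\delta^+)z'-s'=u=(1+\delta)z-s.$$

So in each coordinate the ratios $(1+\delta^+)z'/((1+\delta)z)$ and $s'/s$ lie on the same side of $1$. Each lies between $1$ and their product, which is $1+\mathcal O(\varepsilon)$. Hence $z'=z(1+\zeta_1)$ and $s'=s(1+\zeta_2)$ with $\zeta_1,\zeta_2=\mathcal O(\varepsilon)$.

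We have $\varphi'=1/(1+\delta^++s'/z')$. The Jacobian of (4) is therefore $\operatorname{Diag}(\varphi')\,(\operatorname{Diag}(\delta^++s'/z')+M)$, which is invertible by (3). With $s^+=\delta^+z^++Mz^++q$, the Newton equation reads

$$z^+=z'+\varphi'\cdot\big((1+\delta^+)z^+-s^+-u\big),$$

which is equivalent to

$$z^+/z'+s^+/s'=2.\tag{10}$$

Put $X=z^+/z-1$, $Y=s^+/s-1$ and $v=X+Y$. From (10) and $(1+\zeta_1)(1+\zeta_2)=\omega/(zs)$ we obtain

$$v=\zeta_1+\zeta_2+2\zeta_1\zeta_2-\zeta_2X-\zeta_1Y=k+\frac e2-\zeta_2X-\zeta_1Y+\mathcal O(\varepsilon^2).\tag{11}$$

*2. The size of the step.* Put

$$\pi=s+\delta z,\qquad\beta=s/\pi,\qquad\chi=k'(1+X),\qquad\xi=M(zX)/\pi.$$

Subtracting the definitions of $s^+$ and $s$ gives $sY=\delta z(X-\chi)+M(zX)$. After division by $\pi$, this is the first formula in (9). Since $z\pi=\mu w/\beta$, the monotonicity of $M$ gives

$$\langle X,\xi\rangle_{w/\beta}\ge0.\tag{12}$$

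Consequently

$$\|\xi\|_{w/\beta}\le\|X+\xi\|_{w/\beta}\le\|v\|_w+\|\chi\|_{w/\beta}.$$

If $k'\ne0$, then $\sum_jw_j/\beta_j=2m+\delta\|z\|^2/\mu\le8m$. So in both cases $\|\chi\|_{w/\beta}\le\sqrt{8m}\,\kappa(1+\|X\|_\infty)$.

We now use the rank. By (3), the vector $h^{1/2}\pi\xi$ lies in the range of $\Pi(h)$. The square of its $j$-th entry is thus at most $\ell_j$ times its squared Euclidean norm. As $h\pi^2=(\mu w)^{1-\theta}/\beta$, this means

$$\xi_j^2\le\beta_j\,\frac{\ell_j}{w_j}\,\max_l\Big(\frac{w_j}{w_l}\Big)^\theta\,\|\xi\|_{w/\beta}^2 .$$

Here $\ell_j\le2w_j$, $w_j/w_l\le6n/m$ and $(6n/m)^\theta\le2$. Therefore

$$\|\xi\|_\infty\le2\|\xi\|_{w/\beta}.\tag{13}$$

It follows that

$$\|\xi\|_\diamond\le C\theta^{-1/2}\|\xi\|_{w/\beta}\le C\|v\|_\diamond+C\varepsilon(1+\|X\|_\diamond).$$

Together with (9), (11) and $Y=v-X$, this gives

$$\|X\|_\diamond+\|Y\|_\diamond\le C\varepsilon+C\varepsilon\big(\|X\|_\diamond+\|Y\|_\diamond\big).$$

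For small $c_1$ the last term can be absorbed. Thus $X,Y,v,\xi,\chi=\mathcal O(\varepsilon)$, the new pair is positive, and

$$v=k+e/2+\mathcal O(\varepsilon^2),\qquad\|\chi\|_\infty\le2\kappa,\qquad\|\chi\|_{w/\beta}^2\le32m\kappa^2.\tag{14}$$

*3. The new weights.* By (10), $z^+s^+=\omega(1-d^2)$ with $d=z^+/z'-1=\mathcal O(\varepsilon)$. Since $\sum_j\omega_j=2m\bar\mu$ and $\omega\le2\bar\mu\tau$,

$$0\le1-\mu^+/\bar\mu\le\|d\|_\tau^2/m\le C\theta\varepsilon^2/m.\tag{15}$$

By (8), this constant is $\mathcal O(\varepsilon^2)$ as a vector. Hence $w^+/\tau=1-e/2+\mathcal O(\varepsilon^2)$.

Next, $\pi^+/\pi=1+\beta Y+(1-\beta)(X-\chi)$. Therefore $\log(h^+/h)=p+\mathcal O(\varepsilon^2)$, where

$$p=\beta(X-Y)+(1-\beta)\chi-\theta v=\mathcal O(\varepsilon).$$

Since $X-Y=2X-v$, this is the $p$ of (9). Lemma 2.4 gives $\tau^+/\tau=1+\Lambda p+\mathcal O(\varepsilon^2)$, and so

$$e^+=\tilde e+\mathcal O(\varepsilon^2),\qquad\text{where }\tilde e:=e/2+\Lambda p.\tag{16}$$

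*4. The weighted Euclidean norm.* Both $e$ and $\tilde e$ are $\tau$-orthogonal to the constants. By (8) and (14),

$$\|\tilde e\|_\tau^2\le\|\tilde e+k\|_\tau^2\le\|v+\Lambda p\|_\tau^2+C\theta\varepsilon^3,\qquad \|v\|_\tau^2\le\tfrac14\|e\|_\tau^2+2mk^2+C\theta\varepsilon^3 .$$

Estimate $\|v+\Lambda p\|_\tau^2$ by Lemma 2.4(ii). Then sum the inequality of Lemma 2.5 with the weights $w_j$, and drop the term containing $X\xi$, which is nonnegative by (12). Exchanging $w$ and $\tau$ in the quadratic expressions in $v$ and $p$ costs at most

$$C\|e\|_\infty\big(\|v\|_\tau^2+\|p\|_\tau^2\big)\le C\theta\varepsilon^3.$$

With (14) we arrive at

$$\|\tilde e\|_\tau^2\le\big(1-\tfrac34\theta\big)\|e\|_\tau^2-\tfrac18\|\xi\|_{w/\beta}^2-\Delta(p)+Cm\kappa^2+C\theta\varepsilon^3.\tag{17}$$

*5. The maximum norm.* Insert (9) and (14) into $\tilde e=e/2+\ell p/\tau-Gp/\tau$, leaving the last term as it is. The coefficient of $e_j$ is

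$$\tfrac12\Big(1+\frac{\ell_j}{\tau_j}\big(\beta_j(2\beta_j-1)-\theta\big)\Big)\in[0,\,1-\theta/2].$$

By (13) and Lemma 2.4(i),

$$\|\tilde e\|_\infty\le(1-\theta/2)\|e\|_\infty+4\|\xi\|_{w/\beta}+\Delta(p)^{1/2}+C(\kappa+\varepsilon^2).$$

Convexity of the square then gives

$$\|\tilde e\|_\infty^2\le(1-\theta/2)\|e\|_\infty^2+\theta^{-1}\big(96\|\xi\|_{w/\beta}^2+6\Delta(p)+C\kappa^2+C\varepsilon^4\big).\tag{18}$$

*6. Conclusion.* Add $\theta^{-1}$ times (17) to $10^{-3}$ times (18). The negative terms of (17) outweigh the corresponding positive terms of (18). Since $\varepsilon\le\theta$ and $m\kappa^2/\theta=c_2^2\theta\varepsilon^2$,

$$\|\tilde e\|_\diamond^2\le(1-\theta/2)\varepsilon^2+Cc_2^2\theta\varepsilon^2+C\varepsilon^3 .$$

By (16) and $\tau^+\le(1+C\varepsilon)\tau$, the same bound holds, with a larger $C$, for $e^+$ in the new norm. Choose $c_2$ with $Cc_2^2\le1/4$. Then take $c_1$ so small that $Cc_1\le1/4$ and that the right side of (15) is at most $\kappa/2$. ∎

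**Proof of Theorem 2.3 :** Take $c_0=c_1c_2$, so that the two definitions of $\kappa$ agree. Note that $1/\kappa=O(\sqrt mL^2)=O(\sqrt n)$. Put $\epsilon_0=\kappa/100$.

We first examine the start. The vector

$$y^\theta\ell(y^{-\theta})=\operatorname{diag}\big(A^\top(A\operatorname{Diag}(y)^{-\theta}A^\top)^{-1}A\big)$$

is nondecreasing in $y$ and homogeneous of degree $\theta$. So $\Psi$ is nondecreasing and homogeneous of degree $\theta/(1+\theta)\le1/7$. It is therefore a contraction with factor $1/7$ for the metric $\|\log(y/y')\|_\infty$. As $\|\log\Psi(1)\|_\infty\le L$, the quantity in the stopping test is at most $2L\,7^{-i}$ after $i$ iterations. Thus $O(\log2n)$ iterations suffice.

The resulting $y$ satisfies $y_j\ge m/(2n)$ and $\sum_jy_j\le3m$. Since $\|q\|^2\le m\mu_0$ and $\delta_0=25n/\epsilon_0^2$,

$$\frac{|(Mz+q)_j|}{\delta_0z_j}\le\frac{2\sqrt{6n}}{\delta_0}+\sqrt{\frac{2n}{\delta_0}}\le\epsilon_0 .$$

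So $s=\delta_0z(1+\zeta)$ with $\|\zeta\|_\infty\le\epsilon_0$. The initial pair is positive, and $zs=\mu_0y(1+\zeta)$. It follows that

$$|\log(\mu/\mu_0)|\le3\epsilon_0,\qquad\|\log(w/y)\|_\infty\le5\epsilon_0.$$

Moreover, $h$ is a scalar multiple of $y^{-\theta}\exp p$ with $\|p\|_\infty\le\epsilon_0$. Lemma 2.4(iii), applied in both directions, and the stopping test give $\|\log(\tau/y)\|_\infty\le3\epsilon_0$. Hence $\|e\|_\infty\le\kappa$, and $\|e\|_\diamond\le\varepsilon$ by (8).

We now apply Theorem 2.6 inductively. The condition $|k|\le2\kappa$ holds at the start, and afterwards it follows from the bounds on $\mu^+$. While $\delta>\delta_*$ we have $\mu\ge\mu_0/2$. Monotonicity gives $\langle z,s\rangle\ge\frac\delta2\|z\|^2-\|q\|^2/(2\delta)$, and therefore

$$\delta\|z\|^2\le4m\mu+\|q\|^2/\delta_*\le4m\mu+m\mu_0\le6m\mu .$$

Once $\delta=\delta_*$ we have $k'=0$. So the hypotheses of Theorem 2.6 hold at every step.

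The number of steps is at most

$$2+\kappa^{-1}\Big(\log\frac{\delta_0}{\delta_*}+\log\frac{2(1+\|q\|^2)}{\delta_*^3}\Big),$$

and $\delta_0=O(n^2)$. At the end $\langle z,s\rangle=2m\mu\le2m\bar\mu\le\delta_*^2$.

Leverage scores cost $O(nm^2)$ operations. After scaling its rows, the Newton matrix is a positive diagonal matrix plus $A^\top B$. By the Woodbury formula the Newton step has the same cost. ∎

For normalized LP-problems of full row rank we have thus shown:

1. Newton's method needs $O(\sqrt m\,L^2\log(n/t))$ full steps, whatever the condition of the data.
2. If the problem is solvable, the computed fixed points converge at the rate $O(t)$ to the solution of least norm.
3. Neither boundedness nor interior points of $S$ are needed.

Theorem 2.3 uses the successive projections only through (3). It therefore applies more generally.

**Theorem 2.7.** *Let $M=A^\top B$, where $A$ and $B$ are $m\times n$ matrices and $A$ has rank $m$. Suppose that $\langle Mz,z\rangle\ge0$ for all $z$, that $\|M\|\le2$ and $\|q\|\le1$, and that the problem*

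$$z\ge0,\qquad Mz+q\ge0,\qquad\langle z,Mz+q\rangle=0$$

*has a solution $z^*$. For $0<\delta\le1/2$, Method 2.1 with $\delta_*=\delta$ finds in $O(\sqrt m\,L^2\log(n/\delta))$ Newton steps vectors $z,s>0$ with*

$$\langle z,s\rangle\le\delta^2,\qquad\|Mz+q-s\|\le\delta\,(1+\|z^*\|).$$

**Proof :** Only the last estimate remains to be shown. With $s^*=Mz^*+q$, monotonicity gives

$$\delta\langle z,z-z^*\rangle\le\langle s-s^*,z-z^*\rangle\le\langle z,s\rangle\le\delta^2.$$

Hence $\|z\|\le1+\|z^*\|$, and $Mz+q-s=-\delta z$. ∎

## REFERENCES

1. P. Kosmol, Projection methods for linear optimization, Izv. Nats. Akad. Nauk Armenii, Matematika 36, no. 6, 2001.
2. Y.-H. Dai, R. Diao, X.-W. Liu, R.-J. Zhang, Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming, arXiv:2604.04376, 2026.
3. Y. T. Lee, A. Sidford, Solving linear programs with $\tilde O(\sqrt{\mathrm{rank}})$ linear system solves, arXiv:1910.08033, 2019.
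4. Y. T. Lee, M.-C. Yue, Universal barrier is $n$-self-concordant, arXiv:1809.03011, 2018.
5. M. Kojima, S. Mizuno, A. Yoshise, A polynomial-time algorithm for a class of linear complementarity problems, Math. Programming 44, 1989.
6. B. Chen, P. T. Harker, A non-interior-point continuation method for linear complementarity problems, SIAM J. Matrix Anal. Appl. 14, 1993.
7. S. Xu, J. V. Burke, A polynomial time interior-point path-following algorithm for LCP based on Chen–Harker–Kanzow smoothing techniques, Math. Programming 86, 1999.
8. J. van den Brand, Y. T. Lee, A. Sidford, Z. Song, Solving tall dense linear programs in nearly linear time, Proc. STOC, 2020.
9. M. B. Cohen, R. Peng, $\ell_p$ row sampling by Lewis weights, Proc. STOC, 2015.
10. O. L. Mangasarian, R. R. Meyer, Nonlinear perturbation of linear programs, SIAM J. Control Optim. 17, 1979.
11. Y.-B. Zhao, D. Li, Locating the least 2-norm solution of linear programs via a path-following method, SIAM J. Optim. 12, 2002.
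12. A. J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49, 1952.
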